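# Minimax Boundary Mass of Gaussian Representations: Dual VC Dimension and Majorizing Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation serves many downstream tasks, and lowering the boundary mass of one task can raise that of another. We determine how small boundary mass can be made for a whole family of tasks at once. Features are required to be standard Gaussian. The representation may be any measurable, possibly randomized, map that preserves the labels, and boundary mass is measured by Gaussian perimeter.

For **every** family of dual VC dimension $k\ge1$, the least achievable maximum boundary mass under the worst input distribution is $\Theta(\sqrt k)$. Under any input distribution, one representation with $O(k\log(1/\beta))$ features brings all tasks of class balance at least $\beta$ within a factor $O(\sqrt k)$ of their isoperimetric minima. A family therefore has finite VC dimension exactly when every input distribution admits a representation with bounded boundary mass. The critical number of features is the growth exponent of the dual shatter function: boundedness is achievable above it, impossible below it, and can fail at equality. For finitely many classes with arbitrary metric interface costs, the least weighted boundary mass under the worst class probabilities equals Talagrand's $\gamma_2$ functional up to universal constants.

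## 1 Introduction

A representation is usually fixed before the downstream task is chosen. It has to place the decision boundaries of many possible tasks in one feature space. How much boundary is unavoidable?

Zhang et al. [2026] propose to evaluate a representation by the feature mass at the decision boundary. For a decision region $E\subset\mathbb R^D$ and a feature law $Q$ with density $q$, their effective boundary complexity is

$$
\psi_{\rm eff}(E,Q)=\frac{2\operatorname{Per}(E)}{\min\{Q(E),Q(E^c)\}},\qquad \operatorname{Per}(E)=\int_{\partial E}q\,d\mathcal H^{D-1}. \tag{1}
$$

Their pushforward law computes how this quantity changes under a given smooth map. They also ask which map is best, and derive a stationarity condition for one task and linear maps of determinant one. For a family of tasks, their general bound assumes a map that stretches every boundary in its normal direction. It leaves open which families have a good representation.

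We answer this question for arbitrary families and nonlinear representations. A normalization is necessary, because rescaling makes (1) arbitrarily small. Fixing the covariance is insufficient, because a nonlinear map can open empty gaps between classes. We fix the whole feature law to be standard Gaussian. For a single task, the optimum is then a halfspace, by Gaussian isoperimetry. For a family, the regions must also overlap with the probabilities prescribed by the data. We find the cost of these overlap constraints.

**Contributions.**

- **The minimax boundary mass of every family:** it is of order $\sqrt k$, where $k$ is the dual VC dimension. The upper bound holds for all tasks simultaneously and has optimal dependence on class balance (Theorem 1).
- **The critical feature dimension:** it is the growth exponent of the dual shatter function (Theorem 2).
- **A majorizing-measure theorem for boundary mass:** for finitely many classes with metric interface costs, the optimum under the worst class probabilities is of order $\gamma_2$ (Theorem 3).

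These are existence results. The representation depends on the input law and on the family, and the resulting decision regions are generally nonlinear.

## 2 Minimax Boundary Complexity

Let $\mathcal X$ be a standard Borel space and $\mathcal F$ a family of Borel subsets, called *tasks*. For an input law $P$, write $\beta_A=\min\{P(A),1-P(A)\}$. From now on $Q=\mathcal N(0,I_D)$, and $\operatorname{Per}$ is Gaussian perimeter in the sense of De Giorgi (Appendix A). It agrees with (1) on smooth sets. The letters $c,C$ denote positive universal constants unless a dependence is indicated.

**Definition 1 (Gaussian representation).** A *representation* of $(\mathcal F,P)$ in dimension $D$ is a vector $Z\sim\mathcal N(0,I_D)$, jointly distributed with $X\sim P$, together with Borel sets $E_A\subset\mathbb R^D$ such that

$$
\mathbf 1_A(X)=\mathbf 1_{E_A}(Z)\quad\text{almost surely, for each }A\in\mathcal F.
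$$

It is *deterministic* if $Z$ is a function of $X$. The *minimax boundary mass* is

$$
\mathcal B(\mathcal F)=\sup_P\ \inf_{\text{representations}}\ \sup_{A\in\mathcal F}\operatorname{Per}(E_A).
$$

We write $\mathcal B_D(\mathcal F)$ when the dimension is fixed to $D$.

Randomization is unavoidable when $P$ has atoms, as it does for a finite pool of examples. Let $I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Every representation satisfies $\operatorname{Per}(E_A)\ge I(\beta_A)$, which is the value for a halfspace with the same class balance.

The *dual shatter function* $N^*(m)$ is the largest number of label patterns that $m$ tasks produce on $\mathcal X$. The *dual VC dimension* is the largest $k$ with $N^*(k)=2^k$. It is finite exactly when the ordinary VC dimension is finite.

**Theorem 1 (Minimax boundary mass).** *Let $\mathcal F$ have dual VC dimension $k\ge1$.*

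*(i) Suppose $k<\infty$. For every $P$ and $\beta_0\in(0,1/2]$, there is a representation of dimension $D\le Ck\log(1/\beta_0)$ with*

$$
\operatorname{Per}(E_A)\le C\sqrt k\;I\big(\max\{\beta_A,\beta_0\}\big)\qquad\text{for all }A\in\mathcal F. \tag{2}
$$

*If $P$ has no atoms, the representation can be taken deterministic.*

*(ii) If $k<\infty$, then $c\sqrt k\le\mathcal B(\mathcal F)\le C\sqrt k$.*

*(iii) If $k=\infty$, there is a single $P$ for which every representation has $\sup_A\operatorname{Per}(E_A)=\infty$.*

*(iv) For all integers $k\ge1$ and $q\ge2$, there are a family of dual VC dimension $k$ and a law $P$ with all $\beta_A=1/q$ such that every representation, in any dimension, has $\max_A\operatorname{Per}(E_A)\ge c\sqrt k\,I(1/q)$.*

In terms of (1), every task with $\beta_A\ge\beta_0$ receives

$$
\psi_{\rm eff}\le C\sqrt{k\log(1/\beta_A)}.
$$

The bound does not depend on the number of tasks, the input dimension, or the regularity of the original boundaries. For example, the nodes of a label taxonomy are pairwise nested or disjoint, so $k\le1$. Under any input law, all nodes of a finite taxonomy can be made optimal up to one universal factor, whatever its depth.

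**Label-budget reading.** Optimized boundary mass characterizes finite VC dimension, the usual criterion for distribution-free learnability. Its size, however, follows the dual dimension $k$, whereas the PAC label budget follows the ordinary dimension $v$. The $k$ coordinate tasks on $\{0,1\}^k$ have $v=\lfloor\log_2k\rfloor$ and $\mathcal B\asymp\sqrt k$. The family of all subsets of $v\ge2$ points has $\mathcal B\asymp\sqrt{\log v}$. Boundary mass and label budget can thus differ exponentially in either direction.

The next theorem determines how many features are needed.

**Theorem 2 (Critical feature dimension).** *Let $D\ge2$.*

*(i) Suppose $N^*(m)\le Km^\sigma$ for all $m\ge1$, where $1<\sigma<D$. Then every $P$ has a possibly randomized representation in dimension $D$ with*

$$
\operatorname{Per}(E_A)\le C_{K,\sigma,D}\;\beta_A^{\,1-\sigma/D}\qquad\text{for all }A\in\mathcal F.
$$

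*For integer $\sigma$, the exponent $1-\sigma/D$ cannot be increased in general.*

*(ii) If $\mathcal B_D(\mathcal F)<\infty$, then $N^*(m)=O(m^D)$.*

*(iii) There is a family with $N^*(m)\le(2m)^D$ and $\mathcal B_D(\mathcal F)=\infty$.*

Halfspaces in $\mathbb R^d$, $d\ge3$, have $k=d$ and $N^*(m)=\Theta_d(m^d)$. Their minimax boundary mass is therefore of order $\sqrt d$. It is finite with $d+1$ features and infinite with $d-1$.

We next allow weights. Let $(\mathcal X,\rho)$ be a finite metric space of classes. Consider a partition $(\Omega_x)_{x\in\mathcal X}$ of feature space into sets of finite perimeter with $Q(\Omega_x)=P(x)$. Let $a_{xy}$ be the Gaussian area of the interface between $\Omega_x$ and $\Omega_y$, and define

$$
\mathcal E_\rho(\Omega)=\sum_{\{x,y\}}\rho(x,y)\,a_{xy}.
$$

When $\rho(x,y)=\sum_A\pi_A|\mathbf 1_A(x)-\mathbf 1_A(y)|$, this is the weighted boundary mass $\sum_A\pi_A\operatorname{Per}(E_A)$. Recall Talagrand's functional

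$$
\gamma_2(\mathcal X,\rho)=\inf\ \max_x\sum_{n\ge0}2^{n/2}\operatorname{diam}\mathcal A_n(x).
$$

The infimum is over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $\mathcal A_n(x)$ is the part containing $x$.

**Theorem 3 (Weighted boundary mass).** *For every finite metric space with at least two points,*

$$
c\,\gamma_2(\mathcal X,\rho)\le\sup_P\ \inf_{D,\,\Omega}\ \mathcal E_\rho(\Omega)\le C\,\gamma_2(\mathcal X,\rho).
$$

*The upper bound is achieved with $D\le C\log|\mathcal X|$.*

The metric need not be Euclidean. When it is, the majorizing measure theorem shows that this least interface energy is comparable to the expected maximum of the associated Gaussian process.

Finally, the upper bounds can be realized by diffeomorphisms, as in the pushforward law of Zhang et al., after an arbitrarily small change to each task.

**Corollary 4 (Smooth realization).** *Let $P$ have a smooth positive density $p$ on $\mathbb R^d$, $d\ge2$. Let $\mathcal F$ have finite VC dimension and a representation $(E_A)$ of dimension at most $d$ with finite perimeters. For every $\varepsilon>0$, there is a $C^1$ diffeomorphism $T$ with $T_\#P=\mathcal N(0,I_d)$ and the following property. Each $A\in\mathcal F$ satisfies $P(A\triangle A')\le\varepsilon$ for a set $A'$ with compact $C^1$ boundary, unit normal $n$, and*

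$$
\int_{\partial A'}p\,\|DT^{-\top}n\|\,d\mathcal H^{d-1}\le\operatorname{Per}(E_A)+\varepsilon .
$$

## 3 Related Work

**Boundary theory.** Bounded Gaussian surface area implies learnability under Gaussian inputs [Klivans et al., 2008; Pesenti et al., 2026]. That work, and the boundary-smoothness estimates of Klivans et al. [2026], treat classes in their given coordinates. Theorem 1 gives a converse after a change of representation. The analogous converse fails for linear heads: finite VC dimension does not guarantee an embedding into halfspaces of bounded dimension or large margin [Ben-David et al., 2002].

**Gaussian partitions.** The one-task problem is solved by Borell [1975] and Sudakov and Tsirelson [1978]. Milman and Neeman [2022] find the exact optimal partition for prescribed volumes and equal interface costs, with at most $D+1$ cells. Issenhuth et al. [2023] apply that result to the latent spaces of generative models. Theorem 3 treats arbitrary metric costs, up to constants and at the worst volumes. Its lower bound uses the results of Talagrand [1987, 2021] and the ultrametric skeletons of Mendel and Naor [2013].

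**Representation geometry.** The closest combinatorial result is that of Chazelle and Welzl [1989], combined with the packing bound of Haussler [1995]. It orders $n$ points so that each task changes label $O(n^{1-1/\sigma})$ times. This is a one-dimensional representation whose boundary bound grows with $n$. We use their reweighting method and bottom-up hierarchy, with larger groups to keep the constants independent of $k$.

Lovász and Szegedy [2010] obtain finite-dimensional metric structure and small regularity partitions from bounded VC dimension. Kindler et al. [2008] show that cells with surface-to-volume ratio of order $\sqrt D$, rather than the order $D$ of cubes, can tile space. We need the same saving for nested partitions. To our knowledge, the characterizations in Theorems 1–3 have not appeared before.

## 4 Constructing the Representation

We first place the inputs on $[0,1]$ so that every task is nearly constant on most short intervals. We then fold $[0,1]$ into Gaussian space so that short intervals become cells of small perimeter. Only the first step depends on the tasks.

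### 4.1 Ordering the inputs

A *$(\sigma,M)$-ordering* consists of a uniform variable $U\in[0,1]$, coupled with $X$, and functions $f_A:[0,1]\to\{0,1\}$ with $\mathbf 1_A(X)=f_A(U)$ almost surely. We require that, for every $A$ and $\delta\in(0,1]$, the function $f_A$ is within $M\delta^{1/\sigma}$ in $L^1$ of a binary step function with at most $M\delta^{1/\sigma-1}$ jumps.

Consider any finite partition of $[0,1]$ into intervals of length at most $\delta$. The intervals with a jump in their interior have total length at most $M\delta^{1/\sigma}$. Hence

$$
f_A\text{ is within }2M\delta^{1/\sigma}\text{ of a binary function constant on each interval.} \tag{3}
$$

Its distance from its own interval averages is at most twice this amount.

**Proposition 5 (Simultaneous ordering).** *Let $P$ be arbitrary.*

*(i) If $N^*(m)\le Km^\sigma$ with $\sigma>1$, there is a $(\sigma,C_{K,\sigma})$-ordering.*

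*(ii) If the dual VC dimension is $k$, with $1\le k<\infty$, there is a $(k+1,C)$-ordering.*

*(iii) If, in addition to (ii), $P$ has no atoms, there is an $(8k+8,C)$-ordering in which $U$ is a function of $X$.*

### 4.2 Filling feature space

A *scaffold* is a nested sequence of finite partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $\mathbb R^D$ that generates the Borel sets up to null sets. It has *parameters* $(m_i,s_i)$ if every cell $V\in\mathcal Q_i$ satisfies

$$
0<Q(V)\le m_i,\qquad \operatorname{Per}(V)\le s_i\,Q(V).
$$

Assign each cell an interval of length $Q(V)$, with the intervals of its children partitioning its own. This defines an *address map* $h:\mathbb R^D\to[0,1]$, which is an isomorphism of probability spaces up to null sets.

**Lemma 6 (From approximation to perimeter).** *Let $f:[0,1]\to\{0,1\}$ be measurable, with $\beta=\min\{\int f,1-\int f\}$. Let $e_i(f)$ be its $L^1$ distance from its averages on the level-$i$ intervals. For every $j\ge0$,*

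$$
\operatorname{Per}\{f\circ h=1\}\le s_j\beta+\sum_{i\ge j}s_{i+1}e_i(f).
$$

*Proof.* We use the classical summation of Bernstein-type inequalities. Let $\operatorname{TV}$ denote Gaussian total variation. A function $g$ that is constant on the cells of $\mathcal Q_i$ satisfies

$$
\operatorname{TV}(g)\le\sum_V|g_V|\operatorname{Per}(V)\le s_i\|g\|_1 .
$$

Replacing $f$ by $1-f$ if necessary, assume $\int f=\beta$. Put $F=f\circ h$ and $F_i=\mathbb E[F\mid\mathcal Q_i]$. Then $\|F_j\|_1=\beta$, $\|F_{i+1}-F_i\|_1\le e_i(f)$, and $F_i\to F$ in $L^1$. The triangle inequality and lower semicontinuity of $\operatorname{TV}$ give the claim. ∎

Given a $(\sigma,M)$-ordering, set $Z=h^{-1}(U)$ and $E_A=\{f_A\circ h=1\}$. This is a representation. By (3) and Lemma 6,

$$
\operatorname{Per}(E_A)\le s_j\beta_A+4M\sum_{i\ge j}s_{i+1}\,m_i^{1/\sigma}\qquad\text{for every }j. \tag{4}
$$

**Lemma 7 (Two scaffolds).** *Put $\theta_i=(2i+1)2^{-i}$. In every dimension $D$ there are:*

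- *a cubical scaffold with $m_i=2^{-iD}$ and $s_i=D\,2^i$;*
- *a round scaffold with $m_i=\theta_i^D$ and $s_i=\sqrt{eD}\;2^i$.*

The cubical scaffold gives the exponent in Theorem 2. The round scaffold gives the square roots in Theorems 1 and 3. We will use that $\theta_i\le1/2$ for $i\ge5$ and that $\sum_i2^i\theta_i^2<\infty$.

## 5 Conclusion

Under a Gaussian normalization, the minimax boundary mass of a task family is determined up to constants by its dual VC dimension. The dual shatter function determines the critical feature dimension, and $\gamma_2$ determines the weighted minimax optimum.

The results concern perimeter, and we do not claim uniform bounds on tubes of fixed positive width. Two questions remain open: a formula for the weighted optimum at each fixed input law, and whether exactly $d$ features suffice for halfspaces in $\mathbb R^d$.

# Appendix

## A Background

**Perimeter.** For $f\in L^1(Q)$, let $\operatorname{TV}(f)$ be the infimum of $\liminf_n\int|\nabla f_n|\,dQ$ over locally Lipschitz $f_n\to f$ in $L^1(Q)$. This is a lower semicontinuous seminorm, possibly infinite. We set $\operatorname{Per}(E)=\operatorname{TV}(\mathbf 1_E)$ and use three standard facts.

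**(P1)** For product sets, $\operatorname{Per}(E\times E')\le Q(E')\operatorname{Per}(E)+Q(E)\operatorname{Per}(E')$.

**(P2)** Gaussian isoperimetry gives $\operatorname{Per}(E)\ge I(Q(E))$. The profile $I$ is concave and symmetric about $1/2$, and $I(p)\asymp p\sqrt{\log(1/p)}$ on $(0,1/2]$.

**(P3)** Sets of finite perimeter form an algebra. For a finite partition $(\Omega_x)$ into such sets, let $a_{xy}$ be the Gaussian area of the common reduced boundary of $\Omega_x$ and $\Omega_y$. With $\Omega_S=\bigcup_{x\in S}\Omega_x$,

$$
\operatorname{Per}(\Omega_S)=\sum_{x\in S,\;y\notin S}a_{xy}.
$$

This follows from the structure theorem for Caccioppoli partitions [Ambrosio et al., 2000, Theorem 4.17].

**Set systems.** We use two further facts.

**(V1)** The VC dimension $v$ and dual VC dimension $k$ satisfy $v<2^{k+1}$ and $k<2^{v+1}$ whenever either is finite [Assouad, 1983]. In that case $\mathcal F$ has at most $(n+1)^v$ traces on $n$ points and is totally bounded in every $L^1(P)$.

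**(V2)** For a finitely supported probability $\pi$ on $\mathcal F$, let $\rho_\pi(x,y)$ be the probability that a task separates $x$ and $y$. For $0<r\le1$, the space $\mathcal X$ can be partitioned into at most $(L/r)^\sigma$ sets of $\rho_\pi$-diameter at most $r$ in either of these cases:

- $\sigma$ is an integer with $\sigma\ge k$, and $L$ is universal [Haussler, 1995];
- $N^*(m)\le Km^\sigma$ with $\sigma>1$, and $L=L(K,\sigma)$ [Matoušek, 1999, Lemma 5.14].

## B Proof of Proposition 5 (Simultaneous Ordering)

It suffices to treat a countable $L^1(P)$-dense subfamily. The conclusion then extends to $\mathcal F$ by taking $L^1$ limits and doubling $M$. In case (ii), put $\sigma=k+1$. In case (i), the inequality $2^k\le Kk^\sigma$ and (V1) bound $v$ in terms of $K$ and $\sigma$. Let $b=\lceil2^\sigma\rceil$, so that $2\le b^{1/\sigma}\le3$.

**Step 1: Grouping a finite pool.** Take $bN$ input points, with repetitions allowed. We divide them into $N$ groups of size $b$, each containing a designated leader. Keep one task for each trace on the pool and give it weight $1$.

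Suppose $ib$ points remain, and let $\pi$ be the normalized current weights. Put $r_i=Li^{-1/\sigma}$. By (V2) and the pigeonhole principle, some $b$ remaining points have $\rho_\pi$-diameter at most $r_i$. This is trivial if $r_i>1$. Make these points a group and choose any member as leader.

Let $g_{A,i}\in[0,1]$ be the fraction of this group that $A$ separates from the leader. Multiply the weight of $A$ by $1+g_{A,i}$. Since $\mathbb E_\pi g_{A,i}\le r_i$, the total weight grows by a factor of at most $e^{r_i}$. Since $2^g\le1+g$ on $[0,1]$, every task satisfies

$$
\sum_{i=1}^Ng_{A,i}\le v\log_2(bN+1)+\frac{L}{\log2}\,\frac{\sigma}{\sigma-1}\,N^{1-1/\sigma}. \tag{5}
$$

For $N=b^j$, the fraction of the pool that $A$ separates from its leaders is therefore at most

$$
M_0\,b^{-j/\sigma}. \tag{6}
$$

In case (i), $M_0$ depends only on $K$ and $\sigma$.

In case (ii), $M_0$ is universal. Indeed, $b=2^\sigma$, $\sigma/(\sigma-1)\le2$, and $v<2^{\sigma+1}$. For $j\ge2$, put $t=(\sigma-1)(j-1)$. The first term of (5), divided by $N$, is at most

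$$
2^{\sigma+1-\sigma j}\big(\sigma(j+1)+1\big)\le28\,t\,2^{-t}\,2^{-j}\le C\,2^{-j}.
$$

For $j\le1$, (6) holds as soon as $M_0\ge2$.

**Step 2: A hierarchy.** Start with a pool $\mathcal S_J$ of $b^J$ points. For $j=J-1,\dots,0$, apply Step 1 to $\mathcal S_{j+1}$ and let $\mathcal S_j$ consist of the leaders. This produces a complete $b$-ary tree. Identify its level-$j$ vertices with the $b$-adic intervals of length $b^{-j}$, respecting ancestry.

Let $f^J_{A,j}$ equal, on each such interval, the label under $A$ of the corresponding point of $\mathcal S_j$. By (6),

$$
\|f^J_{A,j+1}-f^J_{A,j}\|_1\le M_0\,b^{-j/\sigma}. \tag{7}
$$

Under Lebesgue measure, $(f^J_{A,J})_A$ has the joint law of the labels of a uniform point of $\mathcal S_J$.

**Step 3: Passing to $P$.** By the law of large numbers, we can choose the pools so that the frequency of every finite label pattern converges to its probability under $P$. For fixed $(A,j)$, there are only finitely many possibilities for $f^J_{A,j}$. Along a diagonal subsequence, each is eventually equal to a fixed function $f_{A,j}$.

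By (7), $f_{A,j}$ converges in $L^1$ to a binary function $f_A$, and

$$
\|f_A-f_{A,j}\|_1\le2M_0\,b^{-j/\sigma}. \tag{8}
$$

The same tail bound holds for $\|f^J_{A,J}-f^J_{A,j}\|_1$. Hence $f^J_{A,J}\to f_A$ along the subsequence. It follows that $(f_A(U))_A$ and $(\mathbf 1_A(X))_A$ have the same law. Couple $U$ and $X$ by drawing this label vector first and then drawing each variable from its conditional law.

**Step 4: Counting jumps.** By (7), $f_{A,i+1}-f_{A,i}$ is nonzero on at most $M_0b^{i+1-i/\sigma}$ intervals of level $i+1$. The function $f_{A,0}$ is constant. Thus $f_{A,j}$ has at most

$$
6M_0\sum_{i=1}^jb^{i(1-1/\sigma)}\le\frac{6M_0}{1-2^{1-\sigma}}\;b^{j(1-1/\sigma)}
$$

jumps. Given $\delta$, choose $j$ with $b^j\le1/\delta<b^{j+1}$. The error in (8) is then at most $6M_0\delta^{1/\sigma}$, and $b^{j(1-1/\sigma)}\le\delta^{1/\sigma-1}$. This proves (i) and (ii).

**Step 5: Removing randomization.** Let $P$ be atomless and $\sigma=k+1$. We claim that, for every $N$, there is a partition of $\mathcal X$ into $N$ cells of equal mass such that each task is within $CN^{-1/\sigma}$ of a union of cells.

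Choose a finite $N^{-1/\sigma}$-net of $\mathcal F$ in $L^1(P)$. Each label pattern of the net has the same mass in $\mathcal X$ as it has in $[0,1]$ under the ordering from (ii). Since $P$ is atomless, there is a measure-preserving map $\mathcal X\to[0,1]$ that respects these patterns. Pull back the partition into $N$ equal intervals. Equation (3) proves the claim.

Now put $N_1=2$ and $N_{i+1}=N_i^2$. Start with any two cells of equal mass. Split each level-$i$ cell into $N_i$ equal parts by applying the claim to its conditional law. At level $i+1$ there are $N_{i+1}$ cells, and each task is within $CN_i^{-1/\sigma}$ of a union of them.

Let $U(X)$ be the address of $X$ in these nested partitions. It is uniform. Every label is a function of $U$ almost surely, because the approximation errors tend to zero.

For $\delta\le1/16$, choose $i$ with $N_{i+1}\le\delta^{-1/2}<N_{i+2}=N_i^4$. The approximation at level $i+1$ has error at most $C\delta^{1/(8\sigma)}$ and at most $\delta^{-1/2}\le\delta^{1/(8\sigma)-1}$ jumps. For $\delta>1/16$, a constant function suffices. This proves (iii). ∎

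## C Proof of Lemma 7 (Two Scaffolds)

**Step 1: Cubical cells.** Pull back the dyadic partitions of $(0,1)^D$ under the map $z\mapsto(\Phi(z_1),\dots,\Phi(z_D))$. A level-$i$ cell has mass $2^{-iD}$. It has at most $2D$ faces, each of Gaussian area at most $\varphi(0)2^{-i(D-1)}$. Since $2\varphi(0)<1$, we may take $s_i=D2^i$.

**Step 2: Nested convex cells in the ball.** Put $r_i=2^{-i}$. We construct nested partitions of the unit ball, up to null sets, into compact convex cells. Each level-$i$ cell $V$ will have a center $z_V$ with

$$
B(z_V,r_i)\subset V\subset B\big(z_V,(2i+1)r_i\big). \tag{9}
$$

Level $0$ is the ball itself. Given a level-$i$ cell $V$, put $V'=(z_V+V)/2$. By convexity, the ball of radius $r_{i+1}$ about any point of $V'$ lies in $V$.

Choose a maximal $2r_{i+1}$-separated set of sites in $V'$, and divide $V$ according to the nearest site. The new cells are convex, and each contains the ball of radius $r_{i+1}$ about its site. Every point of $V$ is within $(2i+1)r_{i+1}$ of $V'$, and hence within $(2i+3)r_{i+1}$ of its nearest site. This proves (9) at level $i+1$.

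Let $\lambda$ be Lebesgue measure, normalized to give the unit ball mass one. Then $\lambda(V)\le\theta_i^D$. By (9) and convexity, the $t$-neighborhood $V_t$ lies in the dilation of $V$ about $z_V$ by the factor $1+t/r_i$. Therefore

$$
\lambda(V_t\setminus V)\le\big((1+t/r_i)^D-1\big)\lambda(V). \tag{10}
$$

**Step 3: Transfer to Gaussian space.** Define $\Theta(z)=g(|z|)z/|z|$, where $g(r)^D=Q(B(0,r))$. This is a homeomorphism onto the open unit ball, and it pushes $Q$ to $\lambda$ on that ball.

The Gaussian density decreases radially, so $g(r)/r$ is nonincreasing. With $\omega_D$ the volume of the unit ball,

$$
0\le g'(r)\le\frac{g(r)}r\le\frac{\omega_D^{1/D}}{\sqrt{2\pi}}\le\sqrt{e/D}.
$$

Thus $\Theta$ is $\sqrt{e/D}$-Lipschitz. Approximate the indicator of $\Theta^{-1}V$ by $(1-\operatorname{dist}(\Theta z,V)/t)_+$ and let $t\to0$. By (10),

$$
\operatorname{Per}(\Theta^{-1}V)\le\sqrt{e/D}\;\frac D{r_i}\,\lambda(V)=\sqrt{eD}\;2^i\,Q(\Theta^{-1}V).
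$$

The diameters in (9) tend to zero, so the pulled-back partitions generate the Borel sets up to null sets. ∎

## D Proof of Theorem 1 (Minimax Boundary Mass)

### D.1 Upper bounds

Put $\sigma=8k+8$. Proposition 5 supplies a $(\sigma,C)$-ordering, since increasing $\sigma$ weakens the ordering condition. When $P$ is atomless, we take $U$ to be a function of $X$.

**Step 1: A product scaffold.** Let $\ell\ge1$ be the least integer with $2^\ell\ge\log_2(1/\beta_0)$. Use $\ell$ blocks of coordinates, of dimensions $D_i=2^i\sigma$ for $1\le i\le\ell$. Their total dimension is at most $4\sigma\log_2(1/\beta_0)$.

Give each block its round scaffold. For $i\le\ell$, let $\mathcal Q_i$ be the product of the level-$5$ partitions in the first $i$ blocks and the trivial partitions in the others. For $t\ge1$, let $\mathcal Q_{\ell+t}$ use level $5+t$ in every block. By (P1) and Lemma 7, the parameters can be chosen to satisfy

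$$
\begin{aligned}
s_i&\le C\sqrt\sigma\,2^{i/2},& m_i^{1/\sigma}&\le2^{-2^i} &&(1\le i\le\ell),\\
s_{\ell+t}&\le C\sqrt\sigma\,2^{\ell/2+t},& m_{\ell+t}^{1/\sigma}&\le\theta_{5+t}^{2^\ell}\le4\cdot2^{-2^\ell}\theta_{5+t}^2 &&(t\ge1).
\end{aligned}
$$

**Step 2: Summation.** Fix $A$ and put $\beta=\max\{\beta_A,\beta_0\}$. Let $j\ge1$ be least with $2^j\ge\log_2(1/\beta)$. Then $j\le\ell$, $2^{-2^j}\le\beta$, and $2^j\le2\log_2(1/\beta)$. Equation (4) gives

$$
\begin{aligned}
\operatorname{Per}(E_A)&\le C\sqrt\sigma\Big(2^{j/2}\beta+\sum_{i=j}^{\ell}2^{i/2}2^{-2^i}+2^{\ell/2}2^{-2^\ell}\sum_{t\ge1}2^t\theta_{5+t}^2\Big)\\
&\le C\sqrt\sigma\,2^{j/2}\beta .
\end{aligned}
$$

By (P2), this is at most $C\sqrt k\,I(\beta)$. The feature vector $Z=h^{-1}(U)$ is a function of $X$ whenever $U$ is. This proves (i). Taking $\beta_0=1/2$ gives the upper bound in (ii).

### D.2 Lower bounds

We place mass on an error-correcting code. Isoperimetry forces a large boundary around the codewords, and passing between codewords changes many labels.

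**Step 1: The code.** Let $d_H$ be Hamming distance on $\mathbb Z_q^k$. Choose a maximal code $\mathcal C$ that has minimum distance at least $k/4$ and is invariant under adding $(1,\dots,1)$. Under the uniform law on $\mathcal C$, every coordinate is uniform.

By maximality and invariance, every word is at distance less than $k/4$ from $\mathcal C$. Chernoff's bound gives

$$
N:=|\mathcal C|\ge\frac1{\mathbb P\{\operatorname{Bin}(k,1/q)>3k/4\}}\ge e^{k\,\mathrm{KL}(3/4\,\|\,1/q)}\ge q^{k/6}.
$$

Also $N\ge q\ge2$.

**Step 2: The isoperimetric estimate.** Let $P$ be any law on $\mathbb Z_q^k$ that gives each codeword mass at least $\alpha/N$, where $0<\alpha\le1$. Consider a representation of the $kq$ tasks $A_{i,a}=\{y:y_i=a\}$. We may assume that all their perimeters are finite. They then determine a partition $(\Omega_y)$ to which (P3) applies.

For $x\in\mathcal C$, put $g_x(y)=(k/8-d_H(x,y))_+$. These functions are $1$-Lipschitz and have disjoint supports. Hence

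$$
\sum_{x\in\mathcal C}|g_x(y)-g_x(y')|\le2d_H(y,y').
$$

Exactly $2d_H(y,y')$ tasks separate $y$ from $y'$. For $0<t<k/8$, both $\{g_x>t\}$ and its complement contain a codeword. By (P3) and (P2),

$$
\begin{aligned}
\sum_{i,a}\operatorname{Per}(E_{A_{i,a}})&=\sum_{\{y,y'\}}2d_H(y,y')\,a_{yy'}\\
&\ge\sum_{x\in\mathcal C}\int_0^{k/8}\operatorname{Per}\big(\Omega_{\{g_x>t\}}\big)\,dt\ \ge\ \frac k8\,N\,I(\alpha/N).
\end{aligned}
$$

Dividing by $kq$ yields

$$
\max_{i,a}\operatorname{Per}(E_{A_{i,a}})\ge\frac{c\,\alpha\sqrt{k\log q}}q . \tag{11}
$$

**Step 3: Parts (ii)–(iv).** The family $\{A_{i,a}\}$ has dual VC dimension $k$. Tasks on different coordinates realize all patterns, while two tasks on the same coordinate are disjoint. Taking $\alpha=1$ in (11) proves (iv).

For (ii), choose $k$ tasks of $\mathcal F$ that realize all $2^k$ patterns. Choose one input for each word of the binary code, and let $P$ be uniform on these inputs. A set and its complement have equal perimeter, so (11) with $q=2$ gives $\mathcal B(\mathcal F)\ge c\sqrt k$.

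For (iii), let $P_n$ be this law for $16^n$ tasks that realize all patterns, and put $P=\sum_{n\ge1}2^{-n}P_n$. Apply (11) to the $n$th set of tasks with $\alpha=2^{-n}$. Every representation has a task of perimeter at least $c\,2^n$, for every $n$. ∎

## E Proof of Theorem 2 (Critical Feature Dimension)

**Step 1: Upper bound.** Combine Proposition 5(i) with the cubical scaffold. Equation (4) becomes

$$
\operatorname{Per}(E_A)\le D2^j\beta_A+8MD\sum_{i\ge j}2^{i(1-D/\sigma)}.
$$

The series converges because $D>\sigma$. For $\beta_A>0$, take $j=\lceil(\sigma/D)\log_2(1/\beta_A)\rceil$ to obtain the stated bound. If $\beta_A=0$, the perimeter is zero.

**Step 2: Small cells in fixed dimension.** Let $(\Omega_x)$ be a finite partition with masses $p_x\le1/2$. Fix a ball $B$ with $Q(B)=3/4$. Call $x$ *good* if $Q(\Omega_x\cap B)\ge p_x/2$. Good indices have total mass at least $1/2$. Also $Q(B\setminus\Omega_x)\ge1/4\ge p_x/2$ for every $x$.

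On $B$, the Gaussian density lies between positive constants depending only on $D$. The Euclidean relative isoperimetric inequality in $B$ therefore gives

$$
\operatorname{Per}(\Omega_x)\ge c_D\,p_x^{1-1/D}\qquad\text{for good }x. \tag{12}
$$

**Step 3: Necessity and sharpness.** Suppose $m$ tasks realize $N\ge2$ patterns, and give these patterns equal probability. Every interface between patterns lies in the boundary of at least one task. By (P3) and (12), every representation in dimension $D$ satisfies

$$
\max_A\operatorname{Per}(E_A)\ge\frac1{2m}\sum_x\operatorname{Per}(\Omega_x)\ge\frac{c_D\,N^{1/D}}{4m}. \tag{13}
$$

This proves (ii).

For integer $\sigma$, take the coordinate tasks on $\mathbb Z_q^\sigma$ with the uniform law. They satisfy $N^*(m)\le2^\sigma m^\sigma$ for every $q$, and all have balance $1/q$. Equation (13), with $m=\sigma q$ and $N=q^\sigma$, gives the lower bound $c_{\sigma,D}\,(1/q)^{1-\sigma/D}$. Thus the exponent in (i) is optimal.

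**Step 4: Failure at the endpoint.** Let the inputs be $D$-tuples $x=(x_1,\dots,x_D)$ of finite binary strings of a common length $|x|\ge1$. For $1\le i\le D$ and a finite binary string $w$, define

$$
A_{i,w}=\{x:\ x_i\text{ is a prefix of }w\}.
$$

Among $m$ strings, the subsets that share a given prefix form a laminar family. There are at most $2m$ such subsets, including the empty one. Hence $N^*(m)\le(2m)^D$.

Fix $L$. Let $P$ choose $|x|$ uniformly from $\{1,\dots,L\}$ and then choose the strings uniformly, so that $p_x=2^{-|x|D}/L$. Let $\pi$ be uniform on the tasks with $|w|=L$.

If $x\ne y$ are in the support of $P$, then $x_i\ne y_i$ for some $i$. The length-$L$ extensions of $x_i$ and of $y_i$ form distinct dyadic cylinders. Their symmetric difference has at least half the measure of the first. Thus $\rho_\pi(x,y)\ge2^{-|x|}/(2D)$.

By (P3) and (12), every representation in dimension $D$ with finite perimeters satisfies

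$$
\mathbb E_\pi\operatorname{Per}(E_A)\ge\frac1{4D}\sum_x2^{-|x|}\operatorname{Per}(\Omega_x)\ge\frac{c_D}{4D}\,L^{1/D}\sum_{x\text{ good}}p_x\ge\frac{c_D}{8D}\,L^{1/D}.
$$

Letting $L\to\infty$ proves (iii). ∎

## F Proof of Theorem 3 (Weighted Boundary Mass)

### F.1 Upper bound

**Step 1: One random choice.** Every probability vector with $N\le2^{D-2}$ entries is the vector of masses of a partition $(W_a)$ of $\mathbb R^D$ with

$$
\sum_a\operatorname{Per}(W_a)\le C\sqrt D. \tag{14}
$$

To see this, cut $[0,1]$ into intervals of the prescribed lengths and pull them back by the address map of the round scaffold. The indicator of an interval has $e_i\le2m_i$. For $i\ge5$, we have $Nm_i\le\theta_i^2$. Lemma 6 with $j=5$ therefore bounds the sum in (14) by

$$
s_5+2\sum_{i\ge5}s_{i+1}\theta_i^2\le C\sqrt D .
$$

**Step 2: Chaining.** Fix $P$, and take partitions $(\mathcal A_n)$ that attain $\gamma_2$ within a factor of two. We may stop with singletons at the first $n_*\ge1$ for which $2^{2^{n_*}}\ge|\mathcal X|$.

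At each level $1\le n\le n_*$, use a new block of $2^n+2$ coordinates. The total dimension is at most $C\log|\mathcal X|$.

Suppose $B\in\mathcal A_{n-1}$ has positive probability and its region $\Omega_B$ has been defined in the earlier blocks. Apply Step 1 to the conditional probabilities of its children $B'$, and put $\Omega_{B'}=\Omega_B\times W_{B'}$. The resulting regions have the required masses. By (P3), (P1), and (14), the total interface between different children of $B$ is

$$
\frac12\Big(\sum_{B'}\operatorname{Per}(\Omega_{B'})-\operatorname{Per}(\Omega_B)\Big)\le\frac{P(B)}2\sum_{B'}\operatorname{Per}(W_{B'})\le C\,2^{n/2}P(B).
$$

Charge each pair $\{x,y\}$ to the last part $B$ that contains both points. Since $\rho(x,y)\le\operatorname{diam}B$,

$$
\mathcal E_\rho(\Omega)\le C\sum_{n\ge1}2^{n/2}\,\mathbb E\operatorname{diam}\mathcal A_{n-1}(X)\le C\,\gamma_2(\mathcal X,\rho).
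$$

### F.2 Lower bound

We use two published results, both valid for every finite metric space.

First, there is a probability measure $\mu$ on $\mathcal X$ such that

$$
\int_0^\infty\sqrt{\log\frac1{\mu(B_\rho(x,r))}}\,dr\ge c\,\gamma_2(\mathcal X,\rho)\qquad\text{for every }x \tag{15}
$$

[Talagrand, 1987; Talagrand, 2021, Chapter 3].

Second, the ultrametric skeleton theorem [Mendel and Naor, 2013] associates with $\mu$ a subset $S$, an ultrametric $u$ on $S$, and a probability measure $\nu$ on $S$. For a universal constant $K$ and all $x,r$, they satisfy

$$
u\le\rho\le Ku\ \text{ on }S,\qquad \nu(B_\rho(x,r))\le\mu(B_\rho(x,Kr))^{1/2}. \tag{16}
$$

Take $P=\nu$ and any partition $\Omega$ with these masses. For each $r$, the closed $u$-balls of radius $r$ form a partition $\mathcal U_r$ of $S$. By (P3) and (P2),

$$
\begin{aligned}
\mathcal E_\rho(\Omega)&\ge\int_0^\infty\sum_{\{x,y\}:\,u(x,y)>r}a_{xy}\,dr\\
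&=\frac12\int_0^\infty\sum_{V\in\mathcal U_r}\operatorname{Per}(\Omega_V)\,dr\ \ge\ \frac12\int_0^\infty\sum_{V\in\mathcal U_r}I(\nu(V))\,dr .
\end{aligned}
$$

Let $\Delta=\operatorname{diam}(\mathcal X,\rho)$. For $r\ge\Delta$, the partition $\mathcal U_r$ is trivial. For each smaller $r$, at most one ball has mass above $1/2$, and its value of $\nu(V)\sqrt{\log(1/\nu(V))}$ is below $1$. Applying (P2) to the other balls gives

$$
\mathcal E_\rho(\Omega)\ge c\Big(\sum_{x\in S}\nu(x)\int_0^\infty\sqrt{\log\frac1{\nu(B_u(x,r))}}\,dr-\Delta\Big).
$$

By (16), $\nu(B_u(x,r))\le\mu(B_\rho(x,K^2r))^{1/2}$. Equation (15) now yields

$$
\mathcal E_\rho(\Omega)\ge c_1\gamma_2(\mathcal X,\rho)-c_2\Delta
$$

for positive universal constants $c_1,c_2$.

Alternatively, take $P$ uniform on two points at distance $\Delta$. Then (P2) gives $\mathcal E_\rho(\Omega)\ge I(1/2)\Delta$. One of these two lower bounds is at least $c\,\gamma_2(\mathcal X,\rho)$. ∎

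## G Proof of Corollary 4 (Smooth Realization)

**Step 1: Matching a finite net.** Pad the representation to dimension $d$ with independent Gaussian coordinates. Put $\eta=\varepsilon/4$, and choose a finite $\eta$-net $A_1,\dots,A_m$ of $\mathcal F$ in $L^1(P)$.

Corresponding label patterns of $(A_i)$ and $(E_{A_i})$ have equal masses. Since $P$ is atomless, there is a map $T_0$ with $(T_0)_\#P=Q$ and $T_0^{-1}E_{A_i}=A_i$ up to null sets for every $i$.

**Step 2: Smoothing the map.** Smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism [Greene and Shiohama, 1979]. Composing with $\Phi$ in each coordinate, we can identify both $P$ and $Q$ diffeomorphically with the uniform law on the open cube.

For $d\ge2$, every measure-preserving map of the cube is an $L^1$ limit of volume-preserving diffeomorphisms [Brenier and Gangbo, 2003]. Hence there are $C^1$ diffeomorphisms $T_n$ with $(T_n)_\#P=Q$ that converge to $T_0$ in probability.

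Approximating an indicator by bounded continuous functions shows that $P(T_n^{-1}E\,\triangle\,T_0^{-1}E)\to0$ for each Borel set $E$. Choose $T=T_n$ so that this error is at most $\eta$ for all the sets $E_{A_i}$. Since $Q(E_A\triangle E_{A_i})=P(A\triangle A_i)$, we obtain

$$
P(A\,\triangle\,T^{-1}E_A)\le3\eta\qquad\text{for all }A\in\mathcal F.
$$

**Step 3: Smoothing the regions.** Truncation, mollification, the coarea formula, and Sard's theorem give a bounded smooth set $E'$ with $Q(E'\triangle E_A)\le\eta$ and $\operatorname{Per}(E')\le\operatorname{Per}(E_A)+\eta$. Put $A'=T^{-1}E'$. Then $P(A\triangle A')\le\varepsilon$. The pushforward law [Zhang et al., 2026, Theorem 2] gives

$$
\int_{\partial A'}p\,\|DT^{-\top}n\|\,d\mathcal H^{d-1}=\operatorname{Per}(E')\le\operatorname{Per}(E_A)+\varepsilon. \qquad∎
$$
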